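# Constrained Dual Embedding with Free Kernels: A Normalized Splitting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Constrained Dual Embedding (CDE) model of Zhang et al. reconciles social networks by learning semidefinite kernels and representation matrices that agree on a common set of known users, the anchors. The convergence theorem for its solver, NS-Alternating, holds the kernels fixed, concerns only limit points, and gives no bound on solution quality. We first show that the kernels cannot simply be freed. With more anchors than dimensions, for all graphs and almost all attributes, the penalized objective has no KKT point with full-rank attribute reconstructions. We then replace the alignment penalty by a rank constraint and design a normalized variant, NNS, which updates the kernels in every iteration. Above an explicit threshold on its splitting parameter, the whole sequence converges for every input and start. For almost all attribute matrices with at least as many attributes as users, convergence is linear and the limit yields an exactly aligned KKT point in all variables. With fewer attributes, the same holds whenever the limiting attribute kernels are nonsingular. From a spectral start, the objective is at most four times the optimum on every input. If the data are close enough in spectral norm to a nondegenerate CDE model, this start gives linear convergence to a global minimizer.

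**Index Terms**—network alignment, matrix factorization, nonconvex splitting, KKT convergence, global optimality

## 1 INTRODUCTION

Many people hold accounts on several social networks, and only a few of the links between these accounts are known. Reconciliation asks for the others. The MASTER framework [1], [2] approaches this task through the CDE model. Each network receives a representation matrix and two kernel matrices, one for structure and one for attributes. The representations of the anchors must coincide.

The study [1] turns this constraint into a quadratic penalty and applies the NS-Alternating algorithm. Its main result, Theorem 2 of [1], asserts that for *given* kernels and a large splitting parameter, the iterates are bounded and their limit points satisfy the KKT conditions. This guarantee is limited in three respects:

- **Scope:** The algorithm learns the kernels, but the theorem freezes them.
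- **Convergence:** It gives neither a single limit nor a rate.
- **Quality:** A KKT point can be far from optimal. The zero embedding is always one.

This raises a question: *Can CDE be solved jointly in all its variables, with guarantees on both convergence and quality?*

There are three obstacles. (1) **Model:** Shrinking the representations and inflating the kernels removes the penalty at no cost. (2) **Optimization:** Even with exact anchors the level sets are unbounded, so theorems that assume bounded iterates do not apply directly. (3) **Optimality:** Descent arguments do not compare the limit with the optimum.

For (1) and (2), we rewrite CDE on a compact set and design Normalized NS-Alternating (NNS). For (3), we add a spectral start and call the result NNS+. Let $\ell$ be the number of anchors, shared by all networks as in the unified objective of [1], and let $d$ be the embedding dimension. Our contributions are as follows:

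- **An obstruction (Theorem 1).** If $\ell>d$, then for all graphs and almost all attributes the penalized problem has no KKT point whose attribute reconstructions all have rank $d$. No solver can converge to such a point.
- **Joint convergence (Theorem 2).** If $\rho\ge20\sqrt M s^2$ (see Table 1), NNS converges in all variables from every start. For almost all attributes, the rate is linear and the limit yields a KKT point of the exactly constrained model, provided the limiting attribute kernels are nonsingular. This proviso is automatic with at least as many attributes as users. If $\ell\le d$, the point is also KKT for the penalized problem.
- **Global guarantees (Theorem 3).** NNS+ is within a factor 4 of the optimum on every input, and within a factor 2 if $\ell\le d$. Under an explicit spectral noise condition, it converges linearly to a global minimizer.

The positive results concern NNS, not the unmodified iteration of [1]. The paper is theoretical and reports no experiments.

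| Notation | Definition |
|---|---|
| $M$, $N_m$ | number of networks, number of users in network $m$ |
| $\ell$, $d$, $p$ | numbers of anchors, dimensions and attributes |
| $r$ | $\min\{\ell,d\}$ |
| $S_{mk}$, $K_{mk}$ | similarity and kernel matrices ($k=1$: structure, $k=2$: attributes) |
| $H_m$, $V_m$ | representation matrix and its auxiliary copy |
| $s^2$ | $\max_m\sum_k\lVert S_{mk}\rVert_2^2$ |
| $\rho$ | splitting parameter |

TABLE 1: Main notation

## 2 PROBLEM DEFINITION

Consider $M\ge2$ networks with $N_m>d$ users. The first $\ell\ge1$ users of each network are the anchors, and $E$ selects their rows. Network $m$ has a symmetric adjacency matrix $G_m$ and an attribute matrix $A_m\in\mathbb R^{N_m\times p}$. We absorb the weights $\alpha,\beta>0$ of [1] by setting
$$S_{m1}=\sqrt\alpha\,(G_m+\eta G_m^2),\qquad S_{m2}=Z_mZ_m^T,\qquad Z_m=\beta^{1/4}A_m .$$
Only the symmetry of $S_{m1}$ is used, and we assume $s>0$. Our kernels $K_{m1},K_{m2}$ are the matrices $\sqrt\alpha B^{(m)},\sqrt\beta C^{(m)}$ of [1].

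We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple, $\|\cdot\|_2$ for the spectral norm, and $\sigma_i$ for the $i$-th singular value. Tuples are multiplied blockwise. A symmetric matrix splits into its positive and negative parts as $S=S_+-S_-$.

**Problem Definition.** Over $H_m\in\mathbb R^{N_m\times d}$ and $K_{mk}\succeq0$, the CDE problem is
$$\min\ F(H,K)=\tfrac12\sum_{m,k}\|H_mK_{mk}H_m^T-S_{mk}\|^2\quad\text{s.t.}\quad EH_1=\dots=EH_M. \tag{C}$$
Its infimum is denoted by $\mathrm{OPT}$. The penalized form, problem (5) of [1], is
$$\min\ F(H,K)+\gamma\sum_{m<M}\|EH_m-EH_{m+1}\|^2,\qquad\gamma>0. \tag{P}$$

A KKT point of either problem satisfies the *kernel conditions*
$$K\succeq0,\qquad\nabla_KF\succeq0,\qquad\langle\nabla_KF,K\rangle=0.$$
These say that $K$ minimizes the convex function $F(H,\cdot)$. For (P), the gradient of the objective in $H$ must also vanish. For (C), the anchors must be aligned, the non-anchor rows of every $\nabla_{H_m}F$ must vanish, and $\sum_mE\nabla_{H_m}F=0$.

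## 3 MODELING: CLOSED DUAL EMBEDDING

### 3.1 Degeneracy of the Penalty

**Lemma 1.** *The infimum of (P) equals the infimum of $F$ with no alignment requirement. At every KKT point of (P), the anchors are aligned and $\nabla_HF=0$.*

*Proof.* The map $(H,K)\mapsto(\theta H,\theta^{-2}K)$ preserves $F$ and multiplies the penalty by $\theta^2$. Letting $\theta\to0$ proves the first claim.

Differentiating at $\theta=1$ gives $\langle\nabla_HF,H\rangle=2\langle\nabla_KF,K\rangle$, which is zero at a KKT point. Pairing the stationarity equation with $H$ therefore shows that the penalty is zero. Its gradient is then zero, and so is $\nabla_HF$. $\square$

### 3.2 The Closed Model

For a tuple $V=(V_m)$, let $V_a=[EV_1,\dots,EV_M]\in\mathbb R^{\ell\times Md}$, and let $V_u$ collect the other rows. Define
$$\mathcal Z=\{V:\operatorname{rank}V_a\le d\},\qquad\mathcal O=\{H\in\mathcal Z:H_m^TH_m=I\text{ for all }m\}.$$
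The set $\mathcal Z$ is invariant under a separate change of basis in each network, and $\mathcal O$ is compact. We call $H\in\mathcal O$ *regular* if every $EH_m$ has rank $r$.

If each $V_m$ has rank $d$, let $P_m$ be the orthogonal projector onto its column space, and let $Q_m=I-P_m$. Eliminating the kernels gives
$$f(V)=\min_{K\succeq0}F(V,K)=\tfrac12\sum_{m,k}\big(\|S_{mk}\|^2-\|(P_mS_{mk}P_m)_+\|^2\big). \tag{1}$$
The function $f$ is semialgebraic and depends only on the column spaces. Its gradient is locally Lipschitz, because $\frac12\|Y_+\|^2$ has the Lipschitz gradient $Y_+$. The closed model is $\min_{\mathcal O}f$.

For $H\in\mathcal O$, the optimal kernels are unique. We set
$$K_{mk}=(H_m^TS_{mk}H_m)_+,\qquad X_{mk}=H_mK_{mk}H_m^T,\qquad R_{mk}=X_{mk}-S_{mk}, \tag{2}$$
$$\Lambda_m=\sum_kR_{mk}H_mK_{mk}=-\sum_kQ_mS_{mk}H_mK_{mk}. \tag{3}$$
The last equality uses $(H_m^TS_{mk}H_m)K_{mk}=K_{mk}^2$. Since $F(\cdot,K)\ge f$ with equality at $H$, we have $\nabla f(H)=2\Lambda$. Moreover,
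$$\|K_{mk}\|_2\le\|S_{mk}\|_2,\qquad\|R_{mk}\|_2\le2\|S_{mk}\|_2,\qquad\|\Lambda_m\|_2\le s^2. \tag{4}$$
We measure stationarity by
$$\operatorname{res}(H)=\begin{cases}\|\Lambda\|,&\ell\le d,\\ \|\Lambda_u\|+\|\Lambda_aH_a^T\|+\|H_a^T\Lambda_a\|,&\ell>d.\end{cases}$$

**Lemma 2.** *(a) If $H$ is regular, there are invertible matrices $T_m$ such that the "aligned form"*
$$\hat H_m=H_mT_m^{-1},\qquad\hat K_{mk}=T_mK_{mk}T_m^T$$
*is feasible for (C) with value $f(H)$. If also $\operatorname{res}(H)=0$, the aligned form is a KKT point of (C), and of (P) when $\ell\le d$.*

*(b) Regular points are dense in $\mathcal O$, and $\min_{\mathcal O}f=\mathrm{OPT}$.*

*Proof.* (a) If $\ell\le d$, complete the rows of $EH_m$ to an invertible $T_m$. Then $E\hat H_m=[I,0]$. If $\ell>d$, all the $EH_m$ have the same $d$-dimensional column space, and we define $T_m$ by $EH_m=EH_1T_m$. Then $E\hat H_m=EH_1$.

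The reconstructions $X_{mk}$ are unchanged. Hence the value is $f(H)$ and the kernel conditions hold. Also $\nabla_{\hat H_m}F=2\Lambda_mT_m^T$.

Suppose $\operatorname{res}(H)=0$. For $\ell\le d$, this gradient vanishes. For $\ell>d$, its non-anchor rows vanish and
$$\Big(\sum_mE\Lambda_mT_m^T\Big)(EH_1)^T=\Lambda_aH_a^T=0 .$$
As $EH_1$ has full column rank, the sum is zero.

(b) A tuple lies in $\mathcal Z$ exactly when, for some $r$-dimensional $\mathcal A\subseteq\mathbb R^\ell$, its $m$-th column space lies in $\mathcal A\oplus\mathbb R^{N_m-\ell}$ for all $m$. These spaces have dimension at least $d$. Enlarging the column spaces of a feasible point within them gives $\min_{\mathcal O}f\le\mathrm{OPT}$.

Given $H\in\mathcal O$, perturb the columns of each $EH_m$ within $\mathcal A$ to reach rank $r$, and orthonormalize. This proves density. Part (a) and continuity give the reverse inequality. $\square$

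Near a regular point, the $T_m$ can be chosen as smooth functions of $H$. Convergence to such a point therefore carries over, with its rate, to the aligned forms.

## 4 OPTIMIZATION: NORMALIZED NS-ALTERNATING

### 4.1 Problem Reformulation

We keep the augmented Lagrangian of [1], [3], without the alignment penalty:
$$\mathcal L(H,V,K;\Lambda)=\tfrac12\sum_{m,k}\|H_mK_{mk}V_m^T-S_{mk}\|^2+\langle\Lambda,V-H\rangle+\tfrac\rho2\|V-H\|^2 .$$
We make three changes to the iteration:

1. The row-norm constraint on $V$ becomes $V\in\mathcal Z$, and the proximal term is dropped.
2. The $H$-update becomes an orthonormalization.
3. The kernels and the multiplier are refreshed in every iteration.

### 4.2 Representation Matrix Subproblem

Let $H\in\mathcal O$, with $K$ and $\Lambda$ given by (2) and (3). Put $D_m=(\rho I+\sum_kK_{mk}^2)^{1/2}$ and $\Delta=V-H$. Then
$$\mathcal L=f(H)+2\langle\Lambda,\Delta\rangle+\tfrac12\|\Delta D\|^2. \tag{5}$$
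Up to a constant, this is $\frac12\|VD-Y\|^2$ with $Y=HD-2\Lambda D^{-1}$. Since $\mathcal ZD=\mathcal Z$, an exact minimizer over $\mathcal Z$ is given by
$$(VD)_u=Y_u,\qquad(VD)_a=\text{a truncated SVD of }Y_a\text{ of rank at most }d. \tag{6}$$
Ties may be broken arbitrarily.

### 4.3 Kernel Matrix Subproblem

Because $H_m$ has orthonormal columns, (2) solves the semidefinite subproblem in closed form. The multiplier (3) is the $H$-gradient of the first term of $\mathcal L$ at $V=H$.

**Algorithm 1: NNS**

Input: $S$, $\rho$ and $H^0\in\mathcal O$. For $t=0,1,\dots$:

1. Compute $K^t$ and $\Lambda^t$ from $H^t$ by (2) and (3).
2. Compute $V^{t+1}$ by (6).
3. Set $H_m^{t+1}=V_m^{t+1}\big((V_m^{t+1})^TV_m^{t+1}\big)^{-1/2}$.

A regular iterate is returned in its aligned form.

### 4.4 Computational Complexity

The products $S_{mk}H_m$ can be evaluated from $G_m$ and $A_m$ without forming $S_{mk}$. One iteration thus costs
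$$O\Big(\sum_m\big(\operatorname{nnz}(G_m)+N_mp+N_md\big)d+\ell M^2d^2\Big).$$
No inner loop or semidefinite solver is needed.

## 5 CONVERGENCE ANALYSIS

We establish Lemmas 3–5 and then state the two theorems that follow from them. For the rest of the paper, the splitting parameter satisfies
$$\rho\ge20\sqrt M\,s^2. \tag{7}$$
Write $\Delta^t=V^{t+1}-H^t$.

**Lemma 3.** *NNS is well defined, and for all $t$,*
$$\|\Delta_m^t\|_2\le\tfrac15,\qquad\|H^{t+1}-V^{t+1}\|\le\|\Delta^t\|,$$
$$f(H^t)-f(H^{t+1})\ \ge\ \frac\rho4\|\Delta^t\|^2\ \ge\ \frac{\operatorname{res}(H^t)^2}{16M\rho}. \tag{8}$$

*Proof.* We drop the iteration index. By (4) and (7), $\rho I\preceq D_m^2\preceq1.05\rho I$. Let $U=Y-VD$ be the discarded part in (6). Then $U_u=0$, and $U=0$ if $\ell\le d$. Since $(HD)_a$ has rank at most $d$,
$$\|U_a\|_2\le\|(2\Lambda D^{-1})_a\|_2\le2\sqrt Ms^2/\sqrt\rho\le\sqrt\rho/10 .$$
From $\Delta=-2\Lambda D^{-2}-UD^{-1}$ we get $\|\Delta_m\|_2\le1/5$. Thus $V_m$ has rank $d$ and the next iterate lies in $\mathcal O$. The polar factor is a nearest matrix with orthonormal columns, which gives the second bound.

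Next, comparing $V$ with $H$ in (5) gives $2\langle\Lambda,\Delta\rangle\le-\frac\rho2\|\Delta\|^2$. The matrix $\Psi_{mk}=V_mK_{mk}V_m^T-X_{mk}$ has norm at most $2.2\|S_{mk}\|_2\|\Delta_m\|$. By (4),
$$\begin{aligned}F(V,K)-f(H)&=2\langle\Lambda,\Delta\rangle+\sum_{m,k}\langle R_{mk},\Delta_mK_{mk}\Delta_m^T\rangle+\tfrac12\|\Psi\|^2\\&\le\big(-\tfrac\rho2+2s^2+2.42s^2\big)\|\Delta\|^2\le-\tfrac\rho4\|\Delta\|^2 .\end{aligned}$$
As $f(H^{t+1})=f(V)\le F(V,K)$, the first inequality of (8) follows.

Finally, let $\Omega=UD$. Then $\|\Omega_a\|_2\le0.11\rho$, and the orthogonality of the SVD gives
$$2\Lambda=-\Delta D^2-\Omega,\qquad\Omega_u=0,\qquad\Omega_aV_a^T=0,\qquad V_a^T\Omega_a=0. \tag{9}$$
Hence $2\Lambda_aH_a^T=-(\Delta D^2)_aH_a^T+\Omega_a\Delta_a^T$. Since $\|H_a\|_2\le\sqrt M$, its norm is at most $(1.05\sqrt M+0.11)\rho\|\Delta\|$. The same bound holds for $2H_a^T\Lambda_a$. Also $2\|\Lambda_u\|\le1.05\rho\|\Delta\|$, and this bounds $2\|\Lambda\|$ when $\ell\le d$. In both cases, $\operatorname{res}(H)\le2\sqrt M\rho\|\Delta\|$. $\square$

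**Lemma 4.** *We have $\sum_t\|\Delta^t\|<\infty$, and $H^t$ converges to some $H^*\in\mathcal O$ with $\operatorname{res}(H^*)=0$. If $\ell>d$ and $\operatorname{rank}H_a^*<d$, then $\Lambda^*=0$.*

*Proof.* We follow the finite-length argument of [4], [5]. It uses the uniform Łojasiewicz inequality ([6] and [5, Lemma 6]). If a lower semicontinuous semialgebraic function $\varphi$ has a constant finite value $\varphi_\infty$ on a compact set, there are $c>0$ and $\theta\in(0,1)$ with
$$(\varphi(V)-\varphi_\infty)^\theta\le c\operatorname{dist}(0,\partial\varphi(V))$$
whenever $V$ is near that set and $\varphi(V)-\varphi_\infty$ is positive and small.

Let $\mathcal U$ be the compact set of tuples whose blocks have all singular values in $[1/2,2]$. Let $\varphi=f$ on $\mathcal Z\cap\mathcal U$, and $\varphi=+\infty$ elsewhere. Put $\delta_t=f(H^t)-\lim_jf(H^j)$. If some $\delta_t$ is zero, all later steps vanish by (8). So assume $\delta_t>0$ for all $t$.

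We have $\varphi(V^t)=f(H^t)$, so $\varphi$ is constant on the cluster set of $(V^t)$. The point $V^{t+1}$ is interior to $\mathcal U$ and minimizes (5) on $\mathcal Z$. Hence $\Omega^t$ is a Fréchet normal to $\mathcal Z$ there. By (9),
$$\nabla f(V^{t+1})-\nabla f(H^t)-\Delta^t(D^t)^2\in\partial\varphi(V^{t+1}).$$
As $\nabla f$ is Lipschitz on $\mathcal U$, we obtain $\delta_{t+1}^\theta\le c_1\|\Delta^t\|$ for large $t$. Concavity and (8) then give
$$\delta_{t+1}^{1-\theta}-\delta_{t+2}^{1-\theta}\ge(1-\theta)\frac{\delta_{t+1}-\delta_{t+2}}{\delta_{t+1}^\theta}\ge\frac{\|\Delta^{t+1}\|^2}{c_2\|\Delta^t\|}.$$
Therefore
$$2\|\Delta^{t+1}\|\le\|\Delta^t\|+c_2(\delta_{t+1}^{1-\theta}-\delta_{t+2}^{1-\theta}),$$
and summation proves the first claim. Since $\|H^{t+1}-H^t\|\le2\|\Delta^t\|$, the sequence converges. By (8) and continuity, $\operatorname{res}(H^*)=0$.

For the last claim, the truncation satisfies $\|U_a^t\|_2\le\sigma_d((V^{t+1}D^t)_a)\to0$. Thus $\Omega^t\to0$, and (9) gives $\Lambda^*=0$. $\square$

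It remains to decide when the limit is regular. Call $H$ *active* if every $H_m^TZ_m$ has rank $d$, or equivalently if every $K_{m2}\succ0$. If $p\ge\max_mN_m$, then almost all $Z$ have $S_{m2}\succ0$, and every $H$ is active.

**Lemma 5.** *Fix the matrices $S_{m1}$ and let $p\ge d$. For Lebesgue-almost all $Z=(Z_m)$, the following statements hold.*

*(a) If $\ell>d$, no active $H\in\mathcal O$ has $\Lambda=0$.*

*(b) Let $H\in\mathcal O$ be active with $\operatorname{res}(H)=0$. If $\ell>d$, assume also $\operatorname{rank}H_a=d$. Then $H$ is regular, and for some $c$,*
$$|f(H')-f(H)|\le c\operatorname{res}(H')^2\quad\text{for all }H'\in\mathcal O\text{ near }H.$$

*Proof.* We use two standard facts on semialgebraic sets [7]. First, a set that projects into a base of dimension $i$, with fibers of dimension at most $j$, has dimension at most $i+j$. Second, let a subset of $\mathbb R^n\times\mathbb R^q$ have dimension at most $n$. By $C^1$ cell decomposition, over a neighborhood of almost every point of $\mathbb R^n$ it is a finite union of disjoint graphs of $C^1$ maps.

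*Geometry.* Let $\mathcal G$ be the product of the Grassmannians of $d$-planes in $\mathbb R^{N_m}$. At a point $x$ with orthonormal bases $H$, its tangent space is $\{\Theta:H_m^T\Theta_m=0\}$, which contains $\Lambda$.

If $\ell\le d$, let $\mathcal S=\mathcal G$. Otherwise, let $\mathcal S=\{x:\operatorname{rank}H_a=d\}$. This is a smooth submanifold, because matrices of a fixed rank form a manifold and the condition does not depend on the bases.

Let $w$ be the projection of $\Lambda$ onto $T_x\mathcal S$. For $\ell>d$, the fixed-rank manifold has tangent space $\{\Theta:(I-\Pi)\Theta_a(I-\tilde\Pi)=0\}$, where $\Pi$ and $\tilde\Pi$ project onto the column and row spaces of $H_a$. This space contains all change-of-basis directions, and $\Lambda$ is orthogonal to them. So $w$ is also the projection of $\Lambda$ onto this space. Consequently, $w=0$ exactly when $\operatorname{res}(H)=0$, and $\|w\|=O(\operatorname{res}(H))$ locally on $\mathcal S$.

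*Dimension count.* Let $n=p\sum_mN_m$. Fix $x$ and matrices $H_m^TZ_m$ of rank $d$. This fixes the kernels, and (3) reads
$$\Lambda_m=-Q_mS_{m1}H_mK_{m1}-(Q_mZ_m)L_m,\qquad L_m=Z_m^TH_mK_{m2}. \tag{10}$$
Each $L_m$ has rank $d$. Hence $\Lambda$ is an affine surjection from the remaining coordinates $(Q_mZ_m)$ onto $T_x\mathcal G$. For fixed $x$, the active $Z$ with $\Lambda=0$ therefore form a set of dimension at most $n-\dim\mathcal G$. For $x\in\mathcal S$, those with $w=0$ form a set of dimension at most $n-\dim\mathcal S$.

If $\ell>d$, the condition $\operatorname{rank}H_a\le d$ defines a proper algebraic subset of the connected manifold $\mathcal G$, since $M\ge2$. The pairs $(Z,x)$ violating (a) thus have dimension less than $n$. Their projection to the $Z$-space is null, which proves (a).

Now let
$$\mathcal I=\{(Z,x)\text{ active}:x\in\mathcal S,\ w=0\}.$$
Then $\dim\mathcal I\le n$. By Lemma 2(b), the nonregular points of $\mathcal S$ have dimension less than $\dim\mathcal S$. Their part of $\mathcal I$ has dimension less than $n$, which proves regularity in (b).

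*Error bound.* Near almost every $Z$, the set $\mathcal I$ consists of finitely many disjoint $C^1$ graphs. Let $(Z,x)\in\mathcal I$, and let $H'\in\mathcal O$ be close to $H$. The corresponding point $x'$ lies in $\mathcal S$ and is active. Put
$$Z_m'=Z_m+w_m'(L_m')^\dagger .$$
This leaves $H_m'^TZ_m$ unchanged. By (10), it replaces $\Lambda'$ by $\Lambda'-w'$. Thus $(Z',x')\in\mathcal I$ and $\|Z'-Z\|=O(\|w'\|)$.

When $x'$ is close enough to $x$, both pairs lie on the same graph. Hence $\operatorname{dist}(x',x)=O(\operatorname{res}(H'))$. The restriction of $f$ to $\mathcal S$ has a locally Lipschitz gradient that vanishes at $x$. So $|f(H')-f(H)|=O(\operatorname{dist}(x',x)^2)$. $\square$

The first consequence explains why the penalty has to be replaced.

**Theorem 1.** *Let $\ell>d$ and $p\ge d$. For all graphs, almost all attribute matrices and all $\gamma>0$, problem (P) has no KKT point at which every $H_mK_{m2}H_m^T$ has rank $d$. If also $p\ge\max_mN_m$, it has no KKT point at which every $H_m$ has rank $d$, and it has no minimizer.*

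*Proof.* Orthonormalize the $H_m$ of such a KKT point and transform the kernels accordingly. By Lemma 1 and the kernel conditions, this gives a point of $\mathcal O$ with kernels (2) and $\Lambda=0$. The point is active under either hypothesis, contradicting Lemma 5(a).

If $p\ge\max_mN_m$, a minimizer would therefore have some $H_m$ of rank less than $d$. Enlarging its column space does not worsen the best fit to $S_{m1}$ and strictly improves the best fit to $S_{m2}\succ0$. This contradicts the first claim of Lemma 1. $\square$

The second consequence is the convergence theorem with free kernels.

**Theorem 2.** *Let $\rho\ge20\sqrt Ms^2$, and run NNS from any $H^0\in\mathcal O$.*

1. *For every input, the whole sequence $(H^t,V^t,K^t,\Lambda^t)$ converges, $\|H^t-V^t\|\to0$, and $\operatorname{res}(H^*)=0$. For every $j\ge1$,*
$$\min_{t<j}\operatorname{res}(H^t)^2\le8M^2d\rho s^2/j.$$
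2. *If $H^*$ is regular, its aligned form is a KKT point of (C) in both representations and kernels. If also $\ell\le d$, it is a KKT point of (P) for every $\gamma$.*
3. *Let $p\ge d$. For all graphs and almost all attribute matrices, every run whose limit has all $K_{m2}^*\succ0$ converges R-linearly to a regular point. If $p\ge\max_mN_m$, this covers every run.*

*Proof.* Convergence follows from Lemmas 3 and 4, since $K$ and $\Lambda$ are Lipschitz functions of $H\in\mathcal O$. By (1), $f$ varies by at most $Mds^2/2$ on $\mathcal O$. Summing (8) gives the residual bound. Part 2 is Lemma 2(a).

For part 3, $H^*$ is active. If $\ell>d$, Lemma 5(a) gives $\Lambda^*\ne0$, so Lemma 4 gives $\operatorname{rank}H_a^*=d$. Lemma 5(b) thus applies in both cases. The limit is regular, and for large $t$,
$$\delta_t\le c\operatorname{res}(H^t)^2\le16cM\rho\,(\delta_t-\delta_{t+1}).$$
Hence $\delta_t$ decays geometrically. So do $\|\Delta^t\|\le2\sqrt{\delta_t/\rho}$ and its tail sums. $\square$

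Any instance can be brought under part 3, with probability one, by padding the attributes with zero columns and adding arbitrarily small Gaussian noise to all attribute entries. The graphs need no perturbation.

## 6 NNS+

### 6.1 Motivation

Theorem 2 does not bound the value of the limit. NNS is monotone, so a good start gives such a bound. NNS+ builds its start by successive truncation, as in hierarchical SVD [8], [9]. The analysis must also account for semidefinite kernels and indefinite data.

### 6.2 Spectral Pre-embedding

Let $\hat S_m=[(S_{m1})_+,(S_{m2})_+]$. For reconstructions, we similarly write $X_m=[X_{m1},X_{m2}]$.

**Algorithm 2: NNS+**

1. Let $\Pi_0$ project onto $r$ leading left singular vectors of $[E\hat S_1,\dots,E\hat S_M]$. Put $\Pi_m=\operatorname{diag}(\Pi_0,I_{N_m-\ell})$.
2. Let $H_m^0$ consist of $d$ leading left singular vectors of $\Pi_m\hat S_m$, chosen in the range of $\Pi_m$.
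3. Run NNS from $H^0\in\mathcal O$.

The first two steps cost $O(\sum_mN_m^2(N_m+p))$. For a tuple $R$ and a tuple of reconstructions $X$, define
$$\nu(R)=\Big(\sum_{m,k}\|R_{mk}\|_2^2\Big)^{1/2},\qquad\sigma(X)=\min_m\min\{\sigma_d(X_m),\sigma_r(EX_m)\}.$$

**Lemma 6.** *(a) $f(H^0)\le4\,\mathrm{OPT}$. If $\ell\le d$, then $f(H^0)\le2\,\mathrm{OPT}$.*

*(b) Let $X^\natural$ be the reconstructions of a feasible point of (C), and put $b=\sqrt d\,\nu(S-X^\natural)$. Every $H\in\mathcal O$ with $f(H)\le f(H^0)$ satisfies $\|X-X^\natural\|\le11b$.*

*Proof.* Let $P_m$ and $Q_m$ belong to $H^0$. Then
$$Q_m=(I-\Pi_m)+(\Pi_m-P_m) \tag{11}$$
is a sum of projectors with orthogonal ranges. The first is zero if $\ell\le d$. For any feasible $X^\natural$, the matrices $X_m^\natural$ and $[EX_1^\natural,\dots,EX_M^\natural]$ have rank at most $d$.

(a) Put $u=\|S_+-X^\natural\|^2$ and $v=\|S_-\|^2$, summed over all blocks. Since $X^\natural\succeq0$, we have $\|S-X^\natural\|^2\ge u+v$. By the Eckart–Young theorem, each term of (11) contributes at most $u$ to $\|QS_+\|^2$. Thus $\|QS_+\|^2\le2u$, and $\|QS_+\|^2\le u$ if $\ell\le d$.

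From $S_+S_-=0$ we get $\langle S_-,PS_+P\rangle=\langle S_-,QS_+Q\rangle$. Therefore
$$\begin{aligned}2f(H^0)\le\|S-PS_+P\|^2&=2\|QS_+\|^2-\|QS_+Q\|^2+v+2\langle S_-,QS_+Q\rangle\\&\le2\|QS_+\|^2+2v .\end{aligned}$$
This is at most $4(u+v)$, or $2(u+v)$ if $\ell\le d$. Take the infimum over feasible points.

(b) Let $\nu_m^2=\sum_k\|S_{mk}-X_{mk}^\natural\|_2^2$. Weyl's inequality gives $\|(S_{mk})_-\|_2\le\|S_{mk}-X_{mk}^\natural\|_2$, so $\|\hat S_m-X_m^\natural\|_2\le2\nu_m$. It follows that
$$\|(\Pi_m-P_m)X_m^\natural\|_2\le\sigma_{d+1}(\Pi_m\hat S_m)+2\nu_m\le4\nu_m.$$
In the same way,
$$\|(I-\Pi_0)[EX_1^\natural,\dots,EX_M^\natural]\|_2\le4\nu(S-X^\natural).$$
All these matrices have rank at most $d$. By (11), $\|QX^\natural\|^2\le32b^2$, and hence $\|PX^\natural P-X^\natural\|\le8b$.

For any tuple $X'$ with blocks of rank at most $d$,
$$|\langle S-X^\natural,X'-X^\natural\rangle|\le\sqrt2\,b\,\|X'-X^\natural\|.$$
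Expand both sides of $\|X-S\|^2\le\|PX^\natural P-S\|^2$ around $X^\natural$. With $e=\|X-X^\natural\|$, this gives
$$e^2-2\sqrt2\,be\le64b^2+16\sqrt2\,b^2 .$$
So $e\le(8+2\sqrt2)b\le11b$. $\square$

### 6.3 Global Optimality

The next lemma compares a point with every competitor, near or far.

**Lemma 7.** *Let $H,H'\in\mathcal O$, $e=\|X'-X\|$, and $\sigma(X)\ge\mu>0$. Then*
$$f(H)-f(H')\le\frac{2s}{\mu^2}\operatorname{res}(H)\,e-\Big(\frac12-\frac{6\nu(R)}\mu\Big)e^2. \tag{12}$$

*Proof.* Write $\nu=\nu(R)$, and note that $\mu\le s$. We start from the identity
$$f(H)-f(H')=-\langle R,X'-X\rangle-e^2/2 .$$
Let $\Xi_m=-Q_m'H_m$, so that $H+\Xi=P'H$. Since $Q'X=Q'(X-X')$ and $\sigma_d(X_m)\ge\mu$,
$$\|\Xi\|\le e/\mu,\qquad\|\Xi_mK_{mk}\|\le\|X_{mk}'-X_{mk}\|,\qquad\|P'-P\|=\sqrt2\,\|\Xi\|. \tag{13}$$

First, split $X'-X=(P'XP'-X)+P'(X'-X)P'$. As $P'XP'=(H+\Xi)K(H+\Xi)^T$, (13) gives
$$-\langle R,P'XP'-X\rangle\le-2\langle\Lambda,\Xi\rangle+\nu e^2/\mu .$$
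The kernel conditions give $PRP\succeq0$ and $\langle PRP,X\rangle=0$. Hence $\langle PRP,X'-X\rangle\ge0$, and
$$-\langle R,P'(X'-X)P'\rangle\le|\langle P'RP'-PRP,X'-X\rangle|\le2\sqrt2\,\nu e^2/\mu .$$
If $\ell\le d$, the bound $|\langle\Lambda,\Xi\rangle|\le\operatorname{res}(H)e/\mu$ finishes the proof.

Now let $\ell>d$. Let $\Pi$ project onto the column space of $H_a$, which is the $d$-dimensional column space of $EX_1$. Let $\Pi'$ be a rank-$d$ orthogonal projector whose range contains the columns of $H_a'$. The matrix $\Gamma=(I-\Pi)\Pi'$ satisfies
$$\|\Gamma\|=\|(I-\Pi')\Pi\|\le\|(I-\Pi')EX_1\|/\mu\le e/\mu .$$
The columns of $H_a+\Xi_a$ lie in the range of $\Pi'$, so
$$\Xi_a=\Pi\Xi_a+\Gamma H_a+\Gamma\Xi_a .$$
We have $\sigma_d(H_a)\ge\sigma_d(EH_1)\ge\mu/s$, and thus $\|\Pi\Lambda_a\|\le(s/\mu)\|H_a^T\Lambda_a\|$. The terms $\Xi_u$, $\Pi\Xi_a$ and $\Gamma H_a$ therefore contribute at most $s\operatorname{res}(H)e/\mu^2$ in total to $|\langle\Lambda,\Xi\rangle|$. For the remaining term, (3) and (13) give
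$$|\langle\Lambda_a,\Gamma\Xi_a\rangle|\le\sum_{m,k}\|\Gamma\|\,\|R_{mk}\|_2\,\|\Xi_mK_{mk}\|\le\nu e^2/\mu .$$
The total coefficient of $\nu e^2/\mu$ is $1+2\sqrt2+2<6$. $\square$

In particular, a point with $\operatorname{res}(H)=0$ and $12\nu(R)<\sigma(X)$ is globally optimal. This certificate uses only the data and the point itself.

**Theorem 3.** *Let $\rho\ge20\sqrt Ms^2$. NNS+ has all the properties in Theorem 2, and also the following.*

1. *For every input, all iterates and the limit satisfy $f\le4\,\mathrm{OPT}$. If $\ell\le d$, they satisfy $f\le2\,\mathrm{OPT}$.*
2. *Suppose some feasible point of (C) has reconstructions $X^\natural$ with*
$$\sigma:=\sigma(X^\natural)>0,\qquad300\sqrt d\,\nu(S-X^\natural)\le\sigma.$$
*Then all iterates and the limit are regular. The aligned form of the limit is a global minimizer of (C), and of (P) if $\ell\le d$. The optimal reconstructions are unique, and*
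$$f(H^t)-\mathrm{OPT}\le\Big(1-\frac{\sigma^4}{75M\rho s^2}\Big)^t\big(f(H^0)-\mathrm{OPT}\big).$$

*Proof.* Part 1 follows from Lemma 6(a) and (8).

For part 2, let $H$ be an iterate or the limit. Lemma 6(b), with $b\le\sigma/300$, gives
$$\sigma(X)\ge\mu:=289\sigma/300,\qquad\nu(R)\le12\sigma/300 .$$
Thus $H$ is regular and $6\nu(R)/\mu<1/4$. Let $H'$ be any minimizer of $f$ on $\mathcal O$. By (12),
$$0\le f(H)-\mathrm{OPT}\le\frac{2s}{\mu^2}\operatorname{res}(H)\,e-\frac{e^2}4\le\frac{4s^2}{\mu^4}\operatorname{res}(H)^2 .$$
At the limit, this forces $e=0$, which proves optimality and uniqueness. If $\ell\le d$, the set $\mathcal O$ contains all orthonormal tuples, so $\mathrm{OPT}$ is also the infimum of (P) by Lemma 1.

At an iterate, (8) now gives
$$f(H^t)-f(H^{t+1})\ge\frac{\mu^4}{64M\rho s^2}\big(f(H^t)-\mathrm{OPT}\big).$$
Finally, $\mu^4/64\ge\sigma^4/75$. $\square$

If a point in part 1 is not regular, Lemma 2 turns a small perturbation of it into a feasible point of (C), with an arbitrarily small increase in value.

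For the penalized problem, Theorem 1 rules out exact full-rank solutions in general. Approximate solutions are always available.

**Corollary 1.** *For every input and all $\gamma,\varepsilon>0$, a rescaled iterate of NNS+, run with only one anchor retained, has the following properties. It satisfies the kernel conditions, the $H$-gradient of (P) has norm at most $\varepsilon$, and its value in (P) is at most $2\inf(\mathrm P)+\varepsilon$.*

*Proof.* With one anchor, $\Lambda^t\to0$ and $f(H^t)\le2\inf(\mathrm P)$, by Theorem 3 and Lemma 1. The kernel conditions hold at $(\theta H^t,\theta^{-2}K^t)$. There, the objective of (P) with all anchors is $f(H^t)+O(\gamma\theta^2)$ and its $H$-gradient is $2\Lambda^t/\theta+O(\gamma\theta)$, uniformly in $t$. Choose $\theta$ small and then $t$ large. $\square$

## 7 RELATED WORK

Three lines of research bear on these results.

**Nonconvex splitting:** The analysis in [1] builds on Lu, Hong and Wang [3] and on nonconvex ADMM theory [10]. For two-factor symmetric models, Yang et al. [11] prove exact penalty results and whole-sequence convergence. Li, Zhu and Li [12] prove strict-saddle avoidance for Bregman ADMM. Such results do not supply bounded iterates for CDE with free kernels. Theorem 1 shows that, for $\ell>d$, no convergence theorem can deliver nondegenerate KKT points of (P) in general.

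**Low-rank and semialgebraic optimization:** Projected methods on bounded-rank matrices are analyzed in [13], [14]. Step (6) is a weighted projected gradient step, and the last claim of Lemma 4 reflects the strong stationarity of such steps established in [14]. Hu and Ye [15] use dimension counts to locate critical points and prove generic linear convergence. Drusvyatskiy, Ioffe and Lewis [16] derive generic stability from semialgebraic solution maps. Lemma 5 adapts both ideas. Here only the attributes are generic, the graphs are arbitrary, and $f$ need not be twice differentiable at the limit.

**Shared subspace models:** Quasi-optimality of successive SVD truncation goes back to [8], [9]. Common component analysis [17] and the network models of [18], [19] fit one subspace to several matrices on the same nodes. The studies [20], [21] integrate overlapping blocks of a single low-rank matrix. CDE combines partial overlap with separate semidefinite kernels. We know of no earlier joint convergence theorem or approximation guarantee for it.

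| Method | Kernels | Convergence | Objective value |
|---|---|---|---|
| NS-Alternating [1] | fixed in the theorem | limit points | no bound |
| NNS | learned | whole sequence; linear under Theorem 2(3) | monotone |
| NNS+ | learned | as NNS; explicit rate under Theorem 3(2) | at most $4\,\mathrm{OPT}$; optimal under Theorem 3(2) |

TABLE 2: Guarantees for the CDE model

## 8 CONCLUSION

We studied CDE with the kernels treated as variables. When the anchors outnumber the dimensions, the penalized model generically has no KKT point with full-rank attribute reconstructions. A rank constraint and a normalization give an algorithm that converges for every input under condition (7). For almost all attributes, it converges linearly to an aligned joint KKT point whenever the limiting attribute kernels are nonsingular. A spectral start adds a factor-4 guarantee, and global optimality under small spectral noise. We have not treated three or more networks with different anchor sets for different pairs, and we do not claim that the constants are sharp.
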